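# Estimating Minimum Weight Matching over Dynamic Geometric Streams: Factor $O(\log\log\Delta)$ in Polylogarithmic Space, in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A dynamic geometric stream is a sequence of insertions and deletions of points of $\{1\dots\Delta\}^d$. An algorithm reads the sequence once, keeps a short sketch, and estimates the cost of an optimization problem on the final set $P$. The usual goal is space polynomial in $\log\Delta$.

Indyk [12] introduced this model and gave $O(d\log\Delta)$-approximations for two basic problems, the minimum spanning tree (MST) and the minimum weight matching (MWM). In MWM, $|P|$ is even, and we ask for the least total length of a perfect matching of $P$. For MST in fixed dimension, the logarithmic factor was soon removed [10]. To our knowledge, the factor for MWM has not been improved within polylogarithmic space.

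**Our results.** For every fixed dimension $d$ and every $l_p$ norm, we reduce the factor for MWM (Theorem 2 of [12]) exponentially. The algorithm is randomized, makes one pass, and allows arbitrary deletions.

| MWM, constant $d$ | Approximation | Space (bits) |
|---|---|---|
| Indyk [12] | $O(\log\Delta)$ | $O(\log^2\Delta\,\log\log\Delta)$ |
| Theorem 1 | $O(\log\log\Delta)$ | $(\log\Delta)^{O(d)}$ |

Figure 1: The old and new bounds. Our update and estimation times are also $(\log\Delta)^{O(d)}$.

The exponent in our space bound grows with $d$, so the result concerns low dimension only. It does not cover bi-chromatic matching, and we do not obtain a constant factor.

**Our techniques.** The estimator of [12] counts the cells with an odd number of points in nested random grids. A unit piece of the optimal matching is cut by a grid of side $\delta$ with probability $1/\delta$, and it then pays $\delta$. Thus it pays once per grid. We let most of these crossings go unpaid, in three steps:

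- In each piece of a grid hyperplane we guess one *heavy* place where a good matching crosses it. The guesses come from a crude approximate solution. A halving argument shows that a typical crossing is guessed wrongly at only $O(\log\log\Delta)$ levels.
- We build a solution from the coarsest grid to the finest. Heavy edges pass to the next level almost for free, and we pay for the others. The danger is that we carry a wrong path through many levels and repair it at each. Heavy edges form trees with at most $2d$ leaves, which lets a random reset rule discard such paths cheaply.
- The cost incurred in a cell depends on little information about its ancestors and their siblings. We sample cells together with that information in one pass.

**Previous work.** The closest work is [12], from which we take the shifted grids and the greedy matching on them. For planar bi-chromatic matching, Andoni, Do Ba, Indyk and Woodruff [1] obtained an $O(1/\epsilon)$-approximation in about $\Delta^{\epsilon}$ space. In polylogarithmic space, such a tradeoff gives only $O(\log\Delta/\log\log\Delta)$. Like them, we use grids with a large branching factor and solve a subproblem in each cell.

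The bounds of [12] were also improved for $k$-median [11], planar facility location [7] and high-dimensional MST [4, 5]. See [6] for Steiner forest and further references.

Several of our tools adapt known ideas. These are the heavy-child argument [14], cuts of random radius [3], portals on cell boundaries [2], randomized rent-or-buy rules [13], and sampling a cell together with its surroundings [10].

## 2. PRELIMINARIES

Hidden constant factors may depend on $d$, and $\Delta\ge4$. We use the $l_1$ norm, which is within a factor $d$ of every $l_p$ norm. Let $L$ be the least power of two that is at least $\log_2(d\Delta)$ and at least a sufficiently large constant depending on $d$. Put $\delta_j=L^j$. Let $J$ be the least integer with $\delta_{J-1}\ge d\Delta$, so that $J\le L$.

**Parity.** Sets are added modulo 2. For an edge set $c$ in a graph, its *boundary* $\partial c$ is the set of vertices of odd degree. For a finite set $y\subset\mathbb Z^d$ of even size, let $\|y\|$ be its minimum matching cost. This is also the least size of a set of unit lattice edges with boundary $y$. Hence $\|y+y'\|\le\|y\|+\|y'\|$. We write $\mathrm{OPT}=\|P\|$.

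**Grids.** Choose $s$ uniformly from $\{0\dots\delta_{J-1}-1\}^d$. The level-$j$ *cell* of a lattice point $p$ is determined by $\lfloor(p+s)/\delta_j\rfloor$. The input box $\{1\dots\Delta\}^d$ lies in one level-$J$ cell, the *top cell*. We write $\delta_Q$ for the side of a cell $Q$. In measuring lengths, we identify a cell with its lowest corner.

Let $G_j$ be the grid graph on the level-$j$ cells. Let $P_j$ be the set of *odd* level-$j$ cells, those with an odd number of points of $P$. An edge of the optimal matching leaves every odd cell, so

$$E|P_j|\le 2\,\mathrm{OPT}/\delta_j.\tag{1}$$

**Walls and faces.** For an axis $\alpha$ and an integer $t$, a *wall* is the set of unit edges $\{p,p+e_\alpha\}$ with $p_\alpha=t$. It is a *$j$-wall* if its edges join different level-$j$ cells. For $j<J$, this event has probability $1/\delta_j$ and depends only on $s_\alpha$. No edge of the input box lies on a $J$-wall.

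We partition every wall into *$j$-faces*, according to the level-$j$ cell of the lower end $p$. These partitions are nested and do not depend on $s_\alpha$. We identify the edges of $G_j$ with the $j$-faces on $j$-walls.

For a set $A$ of unit edges, let $\pi_j(A)$ consist of the edges of $G_j$ that contain an odd number of elements of $A$. Its boundary consists of the cells that contain an odd number of points of $\partial A$.

**Sparse recovery.** We use the following standard tool.

FACT 1. *A vector in $\{0,1\}^N$ can be sketched under coordinate flips in $O(B\log N)$ bits. With probability at least $1-1/N$, the decoder returns the vector if it has at most $B$ ones, and reports failure otherwise. All operations take time polynomial in $B$ and $\log N$.*

The sketch is the syndrome of a BCH code, decoded as in [8]. The decoded vector is checked against a random polynomial fingerprint over a binary field of size at least $N^2$.

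## 3. HEAVY FACES

In this section we choose the heavy faces and show that a near-optimal matching seldom misses them.

**A reference matching.** The following matching depends only on $P$ and is used only in the analysis.

CLAIM 1. *There is a perfect matching $M$ of $P$, of weight at most $2\,\mathrm{OPT}$, with the following property. Let $uv\in M$ have length $\lambda$, and let $M'$ be any perfect matching of $P$. Then the edges of $M'$ with an end within distance $\lambda$ of $u$ have total length at least $\lambda/(16L)$.*

**Proof:** Let $f(t)=t^{1-1/L}$, and let $M$ minimize the sum of $f$ over its edge lengths. We have $f(t)\ge t/2$ for $t\le 2^L$, and $f(t)\le t$ for $t\ge1$. This gives the weight bound.

Suppose that the total length in question is $\beta<\lambda/(16L)$. Then $uv\notin M'$. So $uv$ lies on an alternating cycle $u=u_0,v_1,u_1,\dots,u_{m-1},v_m=v$, with $u_{i-1}v_i\in M'$.

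Let $t$ be the least index such that $u_t$ is at distance at least $\lambda/2$ from $u$. It exists, since otherwise the edge $u_{m-1}v$ would contribute more than $\lambda/2$ to $\beta$. The edges $u_{i-1}v_i$, $1\le i\le t$, have total length at most $\beta$. Thus the edges $v_iu_i$, $1\le i\le t$, have total length $\lambda'\ge\lambda/4$.

In $M$, replace $uv$ and these edges $v_iu_i$ by $vu_t$ and the edges $u_{i-1}v_i$, $1\le i\le t$. The length of $vu_t$ is at most $\lambda+\lambda'+\beta$. The function $f$ is concave and subadditive, and $f'\le1$ on $[1,\infty)$. So the objective drops by at least

$$f(\lambda)+f(\lambda')-f(\lambda+\lambda')-2\beta\ \ge\ (2-2^{1-1/L})f(\lambda/4)-2\beta\ \ge\ \frac{\lambda}{8L}-2\beta>0,$$

a contradiction. □

For each $g\in M$, fix a shortest lattice path between its ends. Let $|g|$ be its length, and let $k(g)$ be the least $k$ with $|g|\le\delta_k$.

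**Beacons and tokens.** Take a second, independent system of grids. For all $0\le i\le k<J$, *mark* each of its level-$i$ cells for $k$ with probability $\min(1,L^4\delta_i/\delta_k)$. The marks are pairwise independent. Each odd cell marked for $k$ yields a *$k$-beacon* at its corner. By (1), the expected number of $k$-beacons is $O(L^5)\,\mathrm{OPT}/\delta_k$.

We now return to the first system of grids. A $k$-beacon puts one *token* of level $k$ on each $k$-face that contains an edge of the input box within $l_\infty$ distance $3\delta_k$ of the beacon. So it puts $O(1)$ tokens on each of $O(\delta_k)$ walls.

The *weight* $w(F)$ of a $j$-face $F$ is the number of tokens of level at most $j$ on faces contained in $F$. In a collection of $j$-faces, the *best* one has the largest weight, with ties broken lexicographically. Put $K=L^{2d+9}$. A $j$-face is:

- *heavy*, if it has positive weight and is the best $j$-face in its $(j+2)$-face;
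- *overweight*, if its weight exceeds $K$.

Level $j$ is *bad* for a unit edge if the $j$-face of that edge is neither heavy nor overweight.

CLAIM 2. *Let $e$ be a unit edge on the path of $g\in M$. The expected number of levels $j$ with $k(g)-1\le j\le J$ that are bad for $e$ is $O(\log L)$.*

**Proof:** Let $g=uv$ and $k=k(g)$. We first show that the $k$-face of $e$ gets a token with probability at least $1-16d/L$.

Let $M'$ be the greedy matching on the second system of grids: at levels $1,\dots,J$, match as many unmatched points as possible inside each cell. A point left unmatched after level $i$ is the only such point in its level-$i$ cell, and that cell is odd.

Suppose that some point within distance $|g|$ of $u$ is unmatched after level $k$. Then its level-$k$ cell yields a $k$-beacon with probability 1.

Otherwise, each edge of $M'$ counted in Claim 1 is created at some level $i+1\le k$, and has length at most $dL\delta_i$. Assign to it the level-$i$ cell of an end near $u$. The assigned cells are odd and distinct, and their sides sum to at least

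$$\frac{|g|}{16dL^2}\ge\frac{\delta_k}{16dL^3}.$$

So either one of them is marked for $k$ with probability 1, or the expected number marked for $k$ is at least $L/(16d)$. By Chebyshev's inequality, the probability that none is marked is at most $16d/L$.

In both cases the beacon is within distance $3\delta_k$ of $e$, so it supplies the token.

Assume that the token exists, and let $F_j$ be the $j$-face of $e$. The weights $w(F_j)$ are nondecreasing in $j$. If $j\ge k$ is bad, then $1\le w(F_j)\le K$, and $F_{j+2}$ contains another $j$-face of at least the same weight. Thus $w(F_{j+2})\ge2w(F_j)$. So at most $1+\log_2K$ levels $j\ge k$ of each parity are bad.

The level $k-1$, and the event that the token is missing, add $O(1+J/L)=O(1)$ to the expectation. □

**Records and crowded cells.** Let $Q$ be a cell of level $j+1\ge1$ contained in the top cell. Its *record* consists of the following *items*:

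- the odd children of $Q$;
- the tokens of level at most $j+1$ that lie on $j$-walls, and whose faces have an edge with an end in $Q$.

Define $\mathrm{mass}(U)=\sum_{Q\subseteq U}\delta_Q\,|\mathrm{record}(Q)|$, and let $W$ be the mass of the top cell. A token belongs to at most two records of a given level. Hence the records of level $j+1$ have expected total size $O(L^6)\,\mathrm{OPT}/\delta_j$. It follows that

$$E[W]=O(L^8)\,\mathrm{OPT},\qquad \sum_U\mathrm{mass}(U)\le LW.\tag{2}$$

The *sample* of a cell $U$ includes each item in the record of each $Q\subseteq U$ with probability $\delta_Q/\delta_U$. These choices are pairwise independent and use fresh randomness. The sample contains the record of $U$, and its expected size is $\mathrm{mass}(U)/\delta_U$. We call $U$ *crowded* if its sample has at least $K$ items.

Let $o_j$ be the number of overweight edges of $G_j$. Then $\sum_{j<J}\delta_jo_j\le W/K$. Together with Markov's inequality and (2), this gives

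$$E\Big[\sum_{U\text{ crowded}}\delta_U+\sum_{j<J}\delta_jo_j\Big]=O(L^{-2d})\,\mathrm{OPT}.\tag{3}$$

For $j<J$, let $H_j$ be the set of heavy edges of $G_j$ whose two ends are children of the same uncrowded cell. Put $H_J=\emptyset$.

CLAIM 3. *Inside a cell of level $j+2$, each wall contains at most one edge of $H_j$. Every component of $H_j$ is a tree with at most $dL$ edges and at most $2d$ leaves.*

**Proof:** The first statement follows from the definition of heavy faces. A component lies inside one cell of level $j+1$, so it has at most $dL$ edges. It has no cycle, since a cycle crosses each wall an even number of times.

The edge at a leaf is the only edge of the component on its wall. So the leaf is alone on its side of that wall. It is therefore the unique extreme vertex in one of the $2d$ axis directions. □

**Errors.** Let $A_j$ be the sum of the paths of all $g\in M$ with $k(g)\le j$. For $0\le j<J$, put $a_j=\pi_j(A_{j+1})$.

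The *bridge* $\hat e$ of an edge $e\in H_{j+1}$ is the best $j$-face in $e$. It is an edge of $G_j$. For $c\subseteq H_{j+1}$, let $\hat c$ be the set of bridges of its edges. We count three kinds of errors:

- $\varphi_j$ is the number of ends of edges $g\in M$ with $k(g)>j+1$, plus the number of edges of $a_j$ that lie on $(j+1)$-walls and are not bridges;
- $\ell_j=|a_j\setminus H_j|$;
- $\mu_j=|\pi_j(A_j+A_{j+1})|$.

Put $\mathrm{Err}_j=\delta_{j+1}\varphi_j+\delta_j(\ell_j+\mu_j)$.

CLAIM 4. $E\big[\sum_{j<J}\mathrm{Err}_j\big]=O(\log L)\,\mathrm{OPT}$.

**Proof:** The ends of an edge $g$ contribute $2\sum_{j+1<k(g)}\delta_{j+1}=O(|g|)$. The edge affects $\mu_j$ only for $j=k(g)-1$, where it contributes at most $|g|$ in expectation.

Every other error is an edge $F\in a_j$. It contains a unit edge $e$ on the path of some $g$ with $k(g)\le j+1$. If $F$ is counted in $\ell_j$, then one of the following holds:

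1. $j$ is bad for $e$;
2. $e$ lies on a $(j+1)$-wall;
3. $F$ is overweight, or lies inside a crowded cell of level $j+1$.

If $F$ is counted in $\varphi_j$, let $F'$ be the edge of $G_{j+1}$ containing it. Either $F'\notin H_{j+1}$, or $F$ is not the best $j$-face in $F'$ and so is not heavy. Since $w(F)\le w(F')$, one of the following holds:

1. $j$ or $j+1$ is bad for $e$;
2. $e$ lies on a $(j+2)$-wall;
3. $F'$ is overweight, or lies inside a crowded cell of level $j+2$.

We treat the two lists together. Let $i=j$ for the first and $i=j+1$ for the second. The error costs $\delta_i$, and it requires $e$ to lie on an $i$-wall.

In case 1, badness does not depend on the coordinate of $s$ parallel to $e$. So it is independent of the event that $e$ lies on an $i$-wall, which has probability at most $1/\delta_i$. By Claim 2, the expected cost of $e$ over all levels is $O(\log L)$.

In case 2, the expected cost of $e$ is at most $\delta_i/\delta_{i+1}=1/L$ per level.

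In case 3, an overweight edge or a crowded cell accounts for $O(L^{2d})$ edges $F$. By (3), the expected total is $O(\mathrm{OPT})$. □

## 4. MATCHING

In this section we define a quantity $Y\ge\mathrm{OPT}$ with $E[Y]=O(\log L)\,\mathrm{OPT}$. We disregard storage until Section 5.

### 4.1 The estimator

Put

$$\kappa=2d+5,\qquad R=\lfloor L/(8d^2\kappa)\rfloor,\qquad b=2d(d+1)+1.$$

For each $j<J$, choose $r_j$ uniformly from $\{0\dots R-1\}$. Also choose $\tau_j\in\{1\dots dL\}$ with $\Pr[\tau_j\ge t]=\min(1,b/t)$ for $1\le t\le dL$. These choices are independent of each other and of everything above.

We construct sets $c_j\subseteq H_j$, starting from $c_J=\emptyset$. Step $j$ obtains $c_j$ from $c=c_{j+1}$. During this step, cells of level $j+1$ are called *coarse* and cells of level $j$ are called *fine*.

**Split.** The *ports* of a coarse cell $Q$ are the ends in $Q$ of the bridges. There are at most $2d$ of them. Measure distances between children of $Q$ along paths inside $Q$, where edges of $H_j$ have length 0 and all other edges have length 1. Put two children in the same *part* if the same ports are within distance $r_j$ of them.

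In each part choose an *anchor*, which must be a port if the part has one. For a set $\sigma$ of parts, let $\mathrm{anc}(\sigma)$ be the set of their anchors.

Let $S$ be the graph on the parts in which each $e\in H_{j+1}$ joins the parts containing the ends of $\hat e$. It arises from $H_{j+1}$ by splitting vertices, so it is a forest. Write $\partial_S$ for the boundary in $S$. Let $P_S$ be the set of parts with an odd number of points, and put $\sigma=P_S+\partial_Sc$.

**Reset.** For each component $T$ of $S$ with $|\sigma\cap T|$ even, let $\zeta_T$ be the unique edge set in $T$ with boundary $\sigma\cap T$. We *reset* $T$ if $|\zeta_T|\le\tau_j$. Put

$$c^\circ=c+\sum_{T\text{ reset}}\zeta_T,\qquad \sigma^\circ=P_S+\partial_Sc^\circ.$$

**Route.** The set of fine cells

$$D=P_j+\partial\hat c^\circ+\mathrm{anc}(\sigma^\circ)$$

has even size in each part. For each coarse $Q$, choose a set $f_Q$ of edges of $G_j$ inside $Q$ with boundary $D\cap Q$, so as to minimize $m_Q=|f_Q\setminus H_j|$. Put $c_j=\bigcup_Q(f_Q\cap H_j)$.

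Anchors and minimizers are chosen by fixed rules local to $Q$. Define

$$\mathrm{cost}(Q)=\delta_j\big(m_Q+\deg_{c^\circ}(Q)\big)+\delta_{j+1}\big(d\,|\sigma^\circ\cap Q|+\deg_{c+c^\circ}(Q)\big),$$

and let $Y_j$ be the sum of these costs over the coarse cells. Finally, for each cell $Q$ of level 1, add to $\mathrm{cost}(Q)$ the number of edges of $c_0$ inside $Q$. The estimator is

$$Y=\sum_Q\mathrm{cost}(Q)=|c_0|+\sum_{j<J}Y_j.$$

### 4.2 Analysis

CLAIM 5. *We always have $Y\ge\mathrm{OPT}$.*

**Proof:** Let $\rho_j=P_j+\partial c_j$. In step $j$,

$$\rho_j=\partial\hat c^\circ+\mathrm{anc}(\sigma^\circ)+\sum_Q\partial(f_Q\setminus H_j).$$

Also, $\rho_{j+1}$ equals $\partial(c+c^\circ)$ plus the sum, over the parts in $\sigma^\circ$, of their coarse cells. An anchor is within $l_1$ distance $d\delta_{j+1}$ of the corner of its coarse cell. Hence $\|\rho_j+\rho_{j+1}\|\le Y_j$. The claim follows, since $\rho_J=\emptyset$ and $P=\rho_0+\partial c_0$. □

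For the upper bound, we track the disagreement between $c_j$ and the reference matching. Put

$$z_j=c_j+(\pi_j(A_j)\cap H_j),\qquad \Phi_j=\delta_j\big(|z_j|+(d+2)|\partial z_j|\big).$$

LEMMA 1. *There is a constant $\gamma>0$, depending only on $d$, such that*

$$E[\Phi_j+\gamma Y_j]\le(1+O(1/L))\,\Phi_{j+1}+O(\mathrm{Err}_j).$$

*Here the expectation is over $r_j$ and $\tau_j$, with all other choices fixed.*

**Proof:** Write $\delta=\delta_{j+1}$, and drop the index $j$ from $a,\varphi,\ell,\mu,r,\tau$. Put

$$h=\{e\in H_{j+1}:\hat e\in a\},\qquad z=c+h,\qquad z^\circ=c^\circ+h.$$

The set $z$ does not depend on $r$ or $\tau$. An edge of $G_{j+1}$ is in $\pi_{j+1}(A_{j+1})$ exactly when it contains an odd number of edges of $a$. So $|z+z_{j+1}|\le\varphi$, and

$$\delta\big(|z|+(d+2)|\partial z|\big)\le\Phi_{j+1}+O(\mathrm{Err}_j).\tag{4}$$

Let $a'$ consist of the edges of $a$ inside coarse cells. By the definition of $\varphi$,

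$$P_j=\partial a'+\partial\hat h+\eta,\qquad\text{where }|\eta|\le2\varphi.\tag{5}$$

Let $\varepsilon$ be the set of parts that contain an odd number of elements of $\partial a'+\eta$. Then

$$\sigma=\partial_Sz+\varepsilon,\qquad \sigma^\circ=\partial_Sz^\circ+\varepsilon.$$

Let $\nu$ be $2\varphi$ plus twice the number of edges of $a'$ that join different parts, so that $|\varepsilon|\le\nu$. An edge of $H_j$ never joins different parts. Any other edge inside a coarse cell does so with probability at most $2d/R$. Therefore

$$E[\nu]=O(\varphi+\ell/L)=O(\mathrm{Err}_j/\delta).\tag{6}$$

*Splitting.* Call a coarse cell *broken* if its ports are not all in one part. Call a component of $S$ *active* if it contains an edge of $z$. Let $n$ be the number of active components.

Since $H_{j+1}$ is a forest, an active component $T$ contains at most one part of each cell, and it is a copy of a subtree of $H_{j+1}$. Distinct edges of $H_{j+1}$ that leave this subtree lead to distinct leaves. By Claim 3, there are at most $2d$ such edges. One of them starts at each broken cell that $T$ meets, so $T$ meets at most $2d$ broken cells. This has two consequences.

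(a) At most $2dn$ broken cells are incident to $z$.

(b) For active $T$, let $\beta_T$ be the number of unbroken cells of $\partial z$ that $T$ meets. Then $|\partial_Sz\cap T|\le\beta_T+2d$, and $\sum_T\beta_T\le|\partial z|$.

For inactive $T$ we put $\beta_T=0$.

*Resetting.* Let $\Psi=|z^\circ|+(d+1)|\partial_Sz^\circ|$. Fix $r$, and consider a component $T$ with $t=|z\cap T|$. By the choice of $\tau$, the expected number of edges flipped in $T$ is at most $b$.

Suppose first that $\varepsilon\cap T=\emptyset$. Then $\zeta_T=z\cap T$, so a reset makes $z^\circ\cap T$ empty. An inactive $T$ contributes nothing to $\Psi$. By the choice of $b$, an active $T$ contributes in expectation at most

$$\big(1-\min(1,b/t)\big)\big(t+(d+1)(\beta_T+2d)\big)\le t+(d+1)\beta_T-1.$$

Now suppose that $\varepsilon\cap T\neq\emptyset$, which holds for at most $\nu$ components. After a reset, $\partial_Sz^\circ\cap T=\varepsilon\cap T$. So the expected contribution is at most $t+(d+1)\beta_T+O(|\varepsilon\cap T|)$.

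Summing over $T$ and averaging over $r$, we obtain

$$E[\Psi]\le|z|+(d+1)|\partial z|-E[n]+O(E[\nu]).\tag{7}$$

The same two cases, together with $\sigma^\circ\subseteq\sigma$, give

$$E|z^\circ\setminus z|\le bE[\nu],\qquad E|c+c^\circ|\le bE[n+\nu],\qquad|\sigma^\circ|\le|\partial z|+2dn+\nu.\tag{8}$$

*Routing.* We bound $m=\sum_Qm_Q$ by exhibiting feasible edge sets. By (5),

$$D=\partial a'+\big[\partial\hat z^\circ+\mathrm{anc}(\partial_Sz^\circ)\big]+\big[\eta+\mathrm{anc}(\varepsilon)\big].$$

The first term is the boundary of $a'$, which has at most $\ell$ edges outside $H_j$. For the second term, join each end of each bridge in $\hat z^\circ$ to the anchor of its part by a shortest path. The third term has even size in each coarse cell, because $D$ and the other two terms do. It has at most $2\nu$ elements, so pairing them within cells costs at most $dL\nu$.

It remains to bound the paths used for the second term. Let $\theta_Q$ be the largest distance between two ports of $Q$. The cell $Q$ is broken exactly when $r<\theta_Q$. The anchor of a part containing a port is itself a port, and the two are within distance $r$. So each path in $Q$ costs at most

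$$\min(\theta_Q,R)=R\cdot\Pr[Q\text{ is broken}].$$

There are at most $2d$ paths per cell. By (a), the paths that come from edges of $z$ cost at most $4d^2R\,E[n]$ in total. Each edge of $z^\circ\setminus z$ adds at most $2R$. By (6), (8) and the choice of $R$,

$$E[m]\le\frac{L}{2\kappa}E[n]+O(\ell+L\varphi).\tag{9}$$

*The new potential.* Let $Z=a'+\sum_Qf_Q+\hat z^\circ$. By (5), $\partial Z=\eta+\mathrm{anc}(\sigma^\circ)$, so

$$|\partial Z|\le|\partial_Sz^\circ|+2\nu.$$

Let $z^*=Z\cap H_j$ and $x=|Z\setminus H_j|$. Then $z^*=c_j+(a\cap H_j)$, which differs from $z_j$ in at most $\mu$ edges. Moreover,

$$x\le m+\ell+|z^\circ|,\qquad|\partial z^*|\le|\partial Z|+2x.$$

To bound $|z^*|$, we form a sum $Z'$ of paths in $G_j$. For each edge of $z^\circ$, take the straight path of $L$ edges between the corner children of its ends. For each element of $\partial Z$, take a path of at most $dL$ edges inside its coarse cell to the corner child.

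The edges of $Z$ between different coarse cells are exactly $\hat z^\circ$. So the coarse cells with an odd number of elements of $\partial Z$ are exactly $\partial z^\circ$, and hence $\partial Z'=\partial Z$. No edge of $Z$ or $Z'$ joins different cells of level $j+2$. It follows that, inside each such cell, $Z+Z'$ has an even number of edges on each wall.

By Claim 3, an edge of $z^*$ is the only edge of $H_j$ on its wall inside its level-$(j+2)$ cell. That piece of the wall must therefore contain an edge of $Z'$ or of $Z\setminus H_j$. Thus

$$|z^*|\le|Z'|+x\le L|z^\circ|+dL|\partial Z|+x.$$

Since $\kappa=1+2(d+2)$ and $L\ge d+2$, these bounds give

$$\Phi_j\le\delta\Big[\Big(1+\frac\kappa L\Big)\Psi+\frac{\kappa m}L+O(\nu)\Big]+O(\mathrm{Err}_j).$$

Substituting (7) and (9), and then using (4) and (6), we obtain

$$E[\Phi_j]\le\Big(1+\frac\kappa L\Big)\Phi_{j+1}-\delta\Big(|\partial z|+\tfrac12E[n]\Big)+O(\mathrm{Err}_j).\tag{10}$$

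*The cost.* Bridges are not in $H_j$, so $|h|\le\ell$ and $|c^\circ|\le|z^\circ|+\ell$. By (4), (6), (8) and (9),

$$E[Y_j]=O\Big(\delta\big(|\partial z|+E[n]\big)+\Phi_{j+1}/L+\mathrm{Err}_j\Big).$$

Adding a sufficiently small constant multiple of this bound to (10) proves the lemma. □

CLAIM 6. $E[Y]=O(\log L)\,\mathrm{OPT}$.

**Proof:** Let $X_j=E\big[\Phi_j+\gamma\sum_{i=j}^{J-1}Y_i\big]$. Then $X_J=0$, and Lemma 1 gives

$$X_j\le(1+O(1/L))X_{j+1}+O(E[\mathrm{Err}_j]).$$

Since $J\le L$, Claim 4 yields $X_0=O(\log L)\,\mathrm{OPT}$. Finally, $|c_0|\le\Phi_0+2\,\mathrm{OPT}$. □

## 5. THE STREAM ALGORITHM

In this section we estimate $Y$ in one pass, with additive error $\mathrm{OPT}/2$. We may assume that $P\ne\emptyset$, since otherwise the estimate below is 0. The cells whose records and samples we use have levels $1,\dots,J$ and lie in the top cell.

**Locality.** The *root* of a cell $Q$ is the smallest cell containing $Q$ that either is the top cell or has a crowded parent.

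CLAIM 7. *Given the random choices and the root of $Q$, we can compute $\mathrm{cost}(Q)$ from the samples of the cells on the path from $Q$ to its root, together with the samples of their siblings. Moreover, $\mathrm{cost}(Q)=O(L^d\delta_Q)$, and $\mathrm{cost}(Q)=0$ if the record of $Q$ is empty.*

**Proof:** Let $V$ be a cell of level $i+1$ on the path. The samples of $V$ and its siblings show which of these cells are crowded. They also give the odd children of these cells, and the weights of all edges of $G_i$ inside the parent of $V$. So they determine $H_i$ inside that parent. If $V$ is the top cell, its own sample suffices, since there are no points or tokens outside it.

No edge of $H_{i+1}$ leaves the parent of $V$. So we can carry out step $i$ inside the parent once we know $H_{i+1}$ and $c_{i+1}$ there. When $V$ is the root, both are empty. Further down the path, the previous step has computed them.

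The bound on the cost follows from its definition, since $m_Q\le dL^d$ and $Q$ has at most $4^d$ parts. If the record is empty, then $Q$ has no odd child, no incident edge of $H_{j+1}$ and no internal edge of $H_j$, where $j+1$ is the level of $Q$. Every term of the cost then vanishes. □

**Selecting cells.** We run the following procedure for each power $\Gamma$ of $L$ between 1 and $d\Delta^{d+1}$. There are $O(L)$ such values. Put $q_i=\min(1,\delta_i/\Gamma)$, and write $q_Q=q_i$ for a cell $Q$ of level $i$.

For each $t\in\{1\dots J\}$, toss a coin for every cell of level $i\le t$. It shows heads with probability $q_i/q_{i+1}$ if $i<t$, and with probability $q_t$ if $i=t$. The coins for one pair $(t,i)$ are pairwise independent, and different pairs use independent seeds.

A cell $Q$ of level at most $t$ is *$t$-selected* if its coin and the coins of its ancestors up to level $t$ all show heads. This has probability $q_Q$. Let $t(Q)$ be the level of the root of $Q$, and put

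$$\tilde Y_\Gamma=\sum_{Q:\ Q\text{ is }t(Q)\text{-selected}}\frac{\mathrm{cost}(Q)}{q_Q}.$$

CLAIM 8. $E\big[(\tilde Y_\Gamma-Y)^2\big]=O(L^{4d+18})\,\Gamma\cdot\mathrm{OPT}$. *Also, $\tilde Y_1=Y$.*

**Proof:** For $\Gamma=1$, all coins show heads. In general, fix everything except the coins. Then $\tilde Y_\Gamma$ has mean $Y$, and the terms of two cells with different roots are uncorrelated.

Suppose that $Q$ and $Q'$ have the same root, and let $U$ be the smallest cell containing both. They are both selected with probability $q_Qq_{Q'}/q_U$. So the covariance of their terms is

$$\mathrm{cost}(Q)\,\mathrm{cost}(Q')\,(1/q_U-1)\le\mathrm{cost}(Q)\,\mathrm{cost}(Q')\,\Gamma/\delta_U.$$

If $Q\neq Q'$, then $U$ is a proper ancestor of one of them and is not above their root. Hence $U$ is uncrowded. By Claim 7, the variance is at most

$$O(L^{2d})\,\Gamma\,\Big(W+\sum_{U\text{ uncrowded}}\frac{\mathrm{mass}(U)^2}{\delta_U}\Big).$$

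We now average over the samples. Let $y=\mathrm{mass}(U)/\delta_U$. If $y\ge2K$, then by Chebyshev's inequality $U$ is uncrowded with probability at most $4/y$. So, for every $y$, the expected contribution of $U$ to the sum is at most $2K\,\mathrm{mass}(U)$. The claim follows from (2). □

**The sketch.** For a given $\Gamma$, call a cell $V$ *watched* if $V$, one of its siblings or one of its children is $t$-selected for some $t$. This has probability at most $2L^{d+1}\delta_V/\Gamma$.

Consider a binary vector indexed by pairs consisting of a cell and a possible item. A coordinate is 1 when the cell is watched and the item is present in its sample. The vector has length $2^{\Theta(L)}$, after padding if necessary. By (2), its expected number of ones is

$$O(L^{d+10})\,\mathrm{OPT}/\Gamma.\tag{11}$$

We maintain this vector using Fact 1, with $B=L^{5d+32}$.

All random choices are made before the stream starts. Each pairwise independent family has a seed of $O(L)$ bits, and there are $L^{O(1)}$ families. Once the seeds are fixed, each coordinate is either identically zero or equal to the parity of one cell in one of the two grid systems.

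An update flips $O(L)$ cell parities, and each parity controls at most $L$ beacons. A token of level $k\ge1$ appears in a record only if it lies on a $(k-1)$-wall. So each beacon has $O(L)$ relevant tokens. Thus an update flips $L^{O(1)}$ coordinates, and we can list them in time $L^{O(d)}$.

**Estimation.** Take the least $\Gamma$ for which recovery succeeds. Go through the cells $Q$ with a nonempty recovered record, and the levels $t$ for which $Q$ is $t$-selected. The cells on the path from $Q$ up to level $t$ are watched, as are their siblings and their parents. So we can decide whether $t=t(Q)$, and if so compute $\mathrm{cost}(Q)$ by Claim 7.

Each routing problem is a minimum $T$-join problem on $L^d$ vertices, which is solvable in polynomial time [9]. Therefore we obtain $\tilde Y_\Gamma$ in time and space $L^{O(d)}$. We output $2\tilde Y_\Gamma$.

For correctness, let $\Gamma^*$ be the largest power of $L$ that is at most $\max(1,\mathrm{OPT}/L^{4d+20})$. Consider the following events.

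- All decoders behave as in Fact 1. This fails with probability $O(1/L)$.
- The vector for $\Gamma^*$ has at most $B$ ones. By (11) it has $O(L^{5d+31})$ ones in expectation, so this fails with probability $O(1/L)$.
- $|\tilde Y_\Gamma-Y|\le\mathrm{OPT}/2$ for all $\Gamma\le\Gamma^*$. By Claim 8 and a union bound, this fails with probability $O(1/L)$.
- $Y\le10\,E[Y]$. This fails with probability at most $1/10$.

Since $L$ is sufficiently large, all four hold with probability at least $2/3$. The algorithm then uses some $\Gamma\le\Gamma^*$. By Claims 5 and 6, its output lies between $\mathrm{OPT}$ and $O(\log L)\,\mathrm{OPT}$. Since $L=O(\log\Delta)$, we have proved the following.

THEOREM 1. *Fix a dimension $d$ and an $l_p$ norm, $1\le p\le\infty$. There is a randomized one-pass algorithm for streams of insertions and deletions of points of $\{1\dots\Delta\}^d$ with the following guarantee. For every stream chosen independently of the algorithm's random bits, whose final set $P$ has even size, the output $X$ satisfies*

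$$\mathrm{MWM}(P)\le X\le O(\log\log\Delta)\cdot\mathrm{MWM}(P)$$

*with probability at least $2/3$. The space, the update time and the estimation time are all $(\log\Delta)^{O(d)}$. The hidden constant factors depend only on $d$.*

Taking the median of $O(\log(1/\xi))$ independent copies reduces the failure probability to $\xi$.
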